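\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nm}[2]{\left\|#1\right\|_{*,#2}}

\begin{document}
\title[Small jump noise and adapted sampling]{Asymptotic analysis of dynamical systems with small jump noise under general adapted sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

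\begin{abstract}
We consider a nonlinear feedback system on a bounded time interval, perturbed by Brownian and Poisson noise of size $\eps$. At time $t$ the controller uses the state measured at a time $\pi(t)\le t$. The process $\pi$ need only be adapted, right-continuous and nondecreasing, so the sampling may be periodic, random, event-triggered, delayed or lossy. We assume Lipschitz coefficients, a drift that is $C^{1,1}$ near the limiting trajectory, and jump moments of orders $2$ and $2p$, where $p\ge2$. We prove a path-wise first-order expansion in $L^p$, uniformly over all such $\pi$, and show that the order of each term in its error bound is attained. Sampling enters the expansion only through the integrated age $\int_0^t(s-\pi(s))\,ds$. If an explicit sampling drift does not vanish along the trajectory, then the rescaled fluctuations converge uniformly, in probability or in $L^p$, if and only if the integrated age divided by $\eps$ does, and we determine all possible limits. For periodic sampling with period $\delta=O(\eps)$, the known error term $\sqrt\delta$ is reduced to $\delta$. We apply the results to renewal sampling, where heavy tails produce a stable jump term in the limit, and to event-triggered sampling away from equilibrium.
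\end{abstract}
\maketitle

\section{Introduction}

A digital controller acts on old information. In the simplest model the state is measured every $\delta$ time units and the control is held in between. Over a network, measurements may instead be triggered by the state, arrive late, or be lost. The time stamp of the measurement in use is then a random process, which may be strongly correlated with the noise. We ask for which of these mechanisms the small-noise fluctuations have a limit, and which limits can occur.

The equation studied here is
\begin{equation}\label{E:sde}
dY_t=c(Y_t,Y_{\pi(t)})\,dt+\eps\sigma(Y_{t-})\,dW_t+\eps\int_EF(Y_{t-},x)\widetilde N(dt,dx),\qquad Y_0=y_0\in\BR^n,
\end{equation}
for $t\in[0,T]$. Its idealized counterpart is $\dot y_t=c(y_t,y_t)$, started at $y_0$. Dhama \cite[Theorem 2.7]{Dh} treated $\pi(t)=\delta\lfloor t/\delta\rfloor$ with $\delta/\eps\to\ell<\infty$. That theorem approximates $Z^\eps\triangleq(Y-y)/\eps$ by the solution of a linear equation with an extra drift proportional to
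\[
h_t\triangleq D_2c(y_t,y_t)\,c(y_t,y_t).
\]
Its error bound, in $L^2$ of the supremum norm, has order $\eps+\sqrt\delta+|\delta/\eps-\ell|$.

The Brownian case had been studied by Dhama and Pahlajani \cite{DP1,DP2}, who also considered renewal sampling of noiseless linear systems \cite{DP3}. Dhama and Spiliopoulos \cite{DS} obtained bounds uniform in time for contractive systems with periodic sampling and Brownian noise; these also contain a term $\sqrt\delta$. The closest work on non-periodic sampling is that of Iyer and Kumar \cite{IK}. They treat Brownian noise and renewal sampling that is independent of the noise, with gaps having a finite moment generating function. They identify the coefficient of the extra drift as the mean age of the renewal process. Each of these papers gives sufficient conditions for a particular scheme that does not react to the noise.

We allow every adapted, right-continuous, nondecreasing $\pi$ with $0\le\pi(t)\le t$. Put $I_t\triangleq\int_0^t(s-\pi(s))\,ds$. Under Assumptions \ref{A:lip}--\ref{A:der} (Lipschitz coefficients, jump moments, local smoothness of $c$), which for $p=2$ are weaker than those used in \cite{Dh}, we prove the following.
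\begin{enumerate}
\item A first-order expansion of $Y$ holds for all such $\pi$, with no relation imposed between noise and sampling, and each term in its error bound is needed (Theorem \ref{T:CLT}, Proposition \ref{P:sharp}). In the setting of \cite{Dh} it replaces $\sqrt\delta$ by $\delta$ (Corollary \ref{C:per}).
\item If $h$ has no zero on $[0,T]$, then $Z^\eps$ converges uniformly, in probability or in $L^p$, \emph{if and only if} $I/\eps$ does. The extra drift is $-h_t\,dA_t$ with $A=\lim I/\eps$, and every continuous adapted nondecreasing $A$ starting at $0$ occurs (Theorem \ref{T:iff}). The statement in probability needs no moments of the large jumps (Proposition \ref{P:large}).
\item For renewal gaps distributed as $\delta\chi$, with $\delta$ proportional to $\eps$ and $h$ without zeros, the exact conditions are $\BE\chi^2<\infty$ for convergence in probability and $\BP(\chi>x)=o(x^{-p-1})$ for convergence in $L^p$. Tails asymptotic to $x^{-\alpha}$, $1<\alpha<2$, lead on a different scale to a stable jump term (Theorem \ref{T:ren}). We also compute the extra drift for event-triggered sampling when $y_0$ is not an equilibrium (Theorem \ref{T:event}).
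\end{enumerate}
Our constants depend on $T$, so the results do not contain the long-time bounds of \cite{DS}.

The main obstacle is the integral of $M_s-M_{\pi(s)}$, where $M$ is the noise martingale. In general $\pi(s)$ is not a stopping time and the windows $[\pi(s),s]$ overlap in an uncontrolled way, so the It\^o isometry used in \cite{Dh} does not apply. We dominate all backward increments of $M$ at once by a reflected process. We then estimate that process by squaring it, an argument taken from Kingman's bound for the waiting time in a queue \cite{Ki}.

Several other ingredients have precedents. The quantity $t-\pi(t)$ is the age of information of \cite{KYG}. That state-dependent sampling has effects not measured by the age is known in remote estimation \cite{SPU,OS}, and a related bias appears in the discretization of stochastic integrals \cite{Fu}. Drift corrections for a small constant delay go back at least to \cite{GLL}, and threshold sampling of noisy systems was studied in \cite{AB}. The integration by parts in Lemma \ref{L:sched} is the familiar device behind the strong order one of Euler's method with additive noise; see \cite{MT} for small-noise numerical schemes.

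Section \ref{S:main} states the results. Section \ref{S:LLN} treats the mean behavior and Section \ref{S:CLT} the fluctuations, with two martingale lemmas postponed to Section \ref{S:lemmas}. Section \ref{S:ex} deals with renewal and event-triggered sampling, and Section \ref{S:end} lists open questions.

\subsection*{Notation and conventions}
We fix $T>0$ and $p\ge2$, and take $\eps\in(0,1]$. Vectors and matrices carry the Euclidean norm. For a path $f$ we put $f^*_t\triangleq\sup_{s\le t}|f_s|$ and $f^*\triangleq f^*_T$. The norm of $L^q(\BP)$ is $\|\cdot\|_q$, and $\nm{X}{q}\triangleq\|X^*\|_q$. We say that $X^\eps\to X$ \emph{uniformly in probability}, or \emph{uniformly in $L^p$}, if $(X^\eps-X)^*\to0$ in that sense as $\eps\searrow0$. Boundedness in probability also refers to $\eps\searrow0$.

The notations $f\lesssim g$ and $O(g)$ involve a deterministic constant that may depend on $n,p,T,y_0$ and the coefficients, but not on $\eps$, $\delta$ or $\pi$. The Jacobians of $c$ in its two arguments are $D_1c$ and $D_2c$.

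\subsection*{Preliminaries}
The filtration $(\CF_t)$ satisfies the usual conditions. The process $W$ is an $n$-dimensional Brownian motion. The Poisson random measure $N$ is independent of $W$ and has intensity $dt\,\nu(dx)$, where $\nu$ is $\sigma$-finite on a Borel set $E\subset\BR^n\setminus\{0\}$. Its compensated version is $\widetilde N$. The pair $(W,N)$ is adapted, and its increments after time $t$ are independent of $\CF_t$.

We use the following classical inequalities, for $q\ge2$. For a c\`adl\`ag local martingale $X$ with $X_0=0$, the norms $\nm{X}{q}$ and $\|[X]_T^{1/2}\|_q$ are comparable (Burkholder--Davis--Gundy, {\sc bdg}). For predictable $g$ and $H$, {\sc bdg}, Kunita's inequality \cite[Theorem 4.4.23]{Ap} and H\"older's inequality give
\begin{equation}\label{E:Kunita}
\nm{\int_0^\cdot g\,dW+\int_0^\cdot\!\!\int_EH\,d\widetilde N}{q}^q\lesssim
\BE\int_0^T\Big\{|g_s|^q+\Big(\int_E|H_s|^2d\nu\Big)^{q/2}+\int_E|H_s|^qd\nu\Big\}ds.
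\end{equation}
For centered i.i.d.\ variables $X_k$, Rosenthal's inequality \cite{Ro} and Doob's inequality give
\begin{equation}\label{E:Ros}
\BE\max_{j\le m}\Big|\sum_{k<j}X_k\Big|^q\lesssim(m\,\BE X_0^2)^{q/2}+m\,\BE|X_0|^q.
\end{equation}
Finally, the Hardy--Littlewood maximal function $\mathcal Mf(s)\triangleq\sup_{0\le r<s}(s-r)^{-1}\int_r^s|f|$ satisfies $\int_0^t(\mathcal Mf)^2\lesssim\int_0^tf^2$.

\section{Problem Statement and Main Results}\label{S:main}

\begin{definition}
A \emph{sampling rule} is an adapted, right-continuous, nondecreasing process $\pi$ on $[0,T]$ with $0\le\pi(t)\le t$. It is a \emph{sample-and-hold} rule if $\pi(t)=\tau_k$ on $[\tau_k,\tau_{k+1})$, where $0=\tau_0\le\tau_1\le\cdots$ are stopping times that are almost surely equal to $T$ for large $k$. We then write $\xi_k\triangleq\tau_{k+1}-\tau_k$. Such a rule is \emph{scheduled} if each $\tau_{k+1}$ is $\CF_{\tau_k}$-measurable.
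\end{definition}

Periodic sampling is scheduled, as is any scheme in which the next sampling time is computed from the current sample. A general rule may depend on $\eps$ and on the past of the solution. To each rule we attach
\[
a_t\triangleq t-\pi(t),\qquad I_t\triangleq\int_0^ta_s\,ds,\qquad Q_t\triangleq\int_0^ta_s^2\,ds,\qquad\Delta\triangleq I_T,\qquad Q\triangleq Q_T.
\]
Since $a_r\ge r-\pi(s)$ for $r\in[\pi(s),s]$, we have $I_s\ge a_s^2/2$. Together with the Cauchy--Schwarz inequality and $a_t\le t$, this gives
\begin{equation}\label{E:age}
a^*_t\le\sqrt{2I_t},\qquad I_t^2/T\le Q_t\le\sqrt2\,I_t^{3/2},\qquad\Delta\le T^2/2.
\end{equation}

The next three assumptions, with some constant $K$, are in force unless we say otherwise.

\begin{assumption}[Lipschitz continuity]\label{A:lip}
The maps $c:\BR^n\times\BR^n\to\BR^n$ and $\sigma:\BR^n\to\BR^{n\times n}$ are $K$-Lipschitz. The map $F:\BR^n\times E\to\BR^n$ is measurable, and $\int_E|F(u,x)-F(v,x)|^q\nu(dx)\le K|u-v|^q$ for $q\in\{2,p\}$.
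\end{assumption}

\begin{assumption}[Moments of the jumps]\label{A:mom}
For $q\in\{2,2p\}$, $\int_E|F(u,x)|^q\nu(dx)\le K(1+|u|^q)$.
\end{assumption}

\begin{assumption}[Smoothness near the trajectory]\label{A:der}
There is $r_0>0$ such that, for every $t\le T$, the map $c$ has a $K$-Lipschitz derivative on the ball of radius $r_0$ about $(y_t,y_t)$.
\end{assumption}

\begin{remark}
For $p=2$ these conditions follow from Assumptions 2.1--2.3 of \cite{Dh} and the condition $\nu(E)<\infty$ used in the proofs there. We allow $\nu(E)=\infty$. For each rule, Picard iteration gives a unique c\`adl\`ag adapted solution of \eqref{E:sde}, because $|f_{\pi(s)}|\le f^*_s$ for every path $f$. For periodic sampling this is the solution considered in \cite{Dh}, since almost surely $Y$ has no jump at a multiple of $\delta$.
\end{remark}

Write $b(u)\triangleq c(u,u)$, $G_t\triangleq D_2c(y_t,y_t)$ and $B_t\triangleq D_1c(y_t,y_t)+G_t$, so that $h_t=G_tb(y_t)$. The functions $G$, $B$ and $h$ are Lipschitz on $[0,T]$. The converse statements below use the nondegeneracy condition
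\begin{equation}\label{E:N}
h_t\ne0\quad\text{for all }t\in[0,T].\tag{N}
\end{equation}
Let $y^\pi$ be the path-wise solution of $\dot y^\pi_t=c(y^\pi_t,y^\pi_{\pi(t)})$, $y^\pi_0=y_0$.

\begin{theorem}[Law of Large Numbers Type Result]\label{T:LLN}
For every sampling rule and $1\le q\le2p$,
\[
\nm{Y-y}{q}\lesssim\eps+\|\Delta\|_q.
\]
If \eqref{E:N} holds, then also $\|\Delta\|_q\lesssim\eps+\nm{Y-y}{q}$.
\end{theorem}

The first-order correction has a noise part and a sampling part. The noise part $Z$ solves
\[
Z_t=\int_0^tB_sZ_s\,ds+\overline M_t,\qquad\overline M_t\triangleq\int_0^t\sigma(y_s)\,dW_s+\int_0^t\!\!\int_EF(y_s,x)\widetilde N(ds,dx).
\]
The sampling part is given by a linear operator $\CL$. For a bounded measurable $A:[0,T]\to\BR$, let $\CL A$ be the solution of
\begin{equation}\label{E:L}
(\CL A)_t=\int_0^tB_s(\CL A)_s\,ds-h_tA_t+\int_0^t\dot h_sA_s\,ds.
\end{equation}
If $A$ is right-continuous and nondecreasing with $A_0=0$, the last two terms equal $-\int_0^th\,dA$. In that case $Z^A\triangleq Z+\CL A$ solves
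\begin{equation}\label{E:limit}
dZ^A_t=B_tZ^A_t\,dt-h_t\,dA_t+\sigma(y_t)\,dW_t+\int_EF(y_t,x)\widetilde N(dt,dx),\qquad Z^A_0=0.
\end{equation}

\begin{theorem}[Central Limit Theorem Type Result]\label{T:CLT}
For every sampling rule,
\begin{align}
\nm{Y-y^\pi-\eps Z}{p}&\lesssim\eps^2+\eps\|\Delta\|_p^{1/2},\label{E:main1}\\
\nm{Y-y-\eps Z-\CL I}{p}&\lesssim\eps^2+\eps\|\Delta\|_p^{1/2}+\|Q\|_p.\label{E:main2}
\end{align}
For a scheduled rule, the right sides may be replaced by $\eps^2+\eps\Lambda$ and $\eps^2+\Lambda^2$ respectively, where $\Lambda\triangleq(\BE\int_0^Ta_s^{2p}\,ds)^{1/(2p)}$.
\end{theorem}

Let $U$ solve $\dot U_t=B_tU_t-\frac12h_t$, $U_0=0$. Thus $U=\CL A$ for $A_t=t/2$.

\begin{corollary}[Periodic sampling]\label{C:per}
Let $\pi(t)=\delta\lfloor t/\delta\rfloor$. For all $\eps,\delta\in(0,1]$,
\begin{equation}\label{E:per}
\nm{Y-y-\eps Z-\delta U}{p}\lesssim\eps^2+\delta^2,
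\end{equation}
and $\nm{\eps^{-1}(Y-y^\pi)-Z}{p}\lesssim\eps+\delta$. In particular, if $\ell\ge0$ and $|\delta/\eps-\ell|\le1$, then
\[
\nm{Z^\eps-Z-\ell U}{p}\lesssim\eps+(\ell+1)\delta+|\delta/\eps-\ell|.
\]
\end{corollary}

\begin{remark}[Comparison with \cite{Dh}]
The corollary covers the three regimes of \cite{Dh} together. When $\delta/\eps\to\infty$ the limit found there is deterministic, while centering at $y^\pi$ still recovers the noise. The extra drift is printed in \cite[Theorem 2.7]{Dh} as $+\frac\ell2h_t$. The correct sign is negative, as in \cite{DS,IK}. Indeed, for $n=1$, $c(u,v)=v$, $y_0=1$ and $\sigma=F=0$, we have $Y_{k\delta}=(1+\delta)^k\le e^{k\delta}=y_{k\delta}$, whereas the plus sign gives the limit $\ell te^t/2$.
\end{remark}

\begin{proposition}[Optimality]\label{P:sharp}
Let $n=1$, $y_0=1$, $F=0$, and let $\mathcal E$ be the left side of \eqref{E:main2}.
\begin{enumerate}
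\item[(i)] If $c=0$ and $\sigma(u)=u$, then $\mathcal E\gtrsim\eps^2$ for every rule.
\item[(ii)] If $c(u,v)=v$ and $\sigma=0$, there are deterministic rules with arbitrarily small $\Delta>0$ and $\mathcal E\gtrsim Q\gtrsim\Delta^{3/2}$. Moreover, the left side of \eqref{E:per} is $\gtrsim\delta^2$ for small $\delta$.
\item[(iii)] If $c(u,v)=v$ and $\sigma=1$, then along a sequence $\eps\searrow0$ there are sample-and-hold rules with $a^*\le2\eps$ and $\mathcal E\gtrsim\eps^{3/2}$.
\end{enumerate}
\end{proposition}

By (iii), the square root that disappears for periodic sampling is unavoidable when sampling reacts to the noise. We now come to the convergence criterion.

\begin{theorem}[Criterion for convergence]\label{T:iff}
For each $\eps$ let a sampling rule be given, and put $A^\eps\triangleq I/\eps$.
\begin{enumerate}
\item[(a)] If $A^\eps_T$ is bounded in probability, then $Z^\eps-Z-\CL A^\eps\to0$ uniformly in probability. If $A^\eps\to A$ uniformly in probability, or uniformly in $L^p$, then $Z^\eps\to Z^A$ in the same sense.
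\item[(b)] Assume \eqref{E:N}. If $(Z^\eps)^*$ is bounded in probability, so is $A^\eps_T$. If $Z^\eps$ converges uniformly in probability, or uniformly in $L^p$, then $A^\eps$ converges in the same sense.
\item[(c)] The processes that occur as limits of $A^\eps$, uniformly in probability, are exactly the continuous adapted nondecreasing processes $A$ with $A_0=0$. The limits in $L^p$ are exactly those for which also $A_T\in L^p$. All of them are attained by scheduled rules.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{E:N} cannot be dropped from (b). If $b(y_0)=0$, then $y^\pi=y$, and \eqref{E:main1} gives $Z^\eps\to Z$ whenever $\Delta\to0$ in probability, however slowly. As an example of (a), let periodic samples arrive after a delay $d$, so that $\pi(t)=\delta\lfloor(t-d)^+/\delta\rfloor$. Then $I_t=(d+\delta/2)t+O((d+\delta)^2)$. If $(d+\delta/2)/\eps\to\lambda<\infty$, the extra drift is therefore $-\lambda h_t$.
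\end{remark}

\begin{proposition}[Large jumps without moments]\label{P:large}
Keep Assumption \ref{A:der}, and require Assumptions \ref{A:lip} and \ref{A:mom} only for $q=2$. Let $N'$ be a further $(\CF_t)$-Poisson random measure, of finite intensity. Let $F'(u,x)$ be measurable, and continuous in $u$. Add $\eps\int F'(Y_{t-},x)N'(dt,dx)$ to \eqref{E:sde} and $\int_0^t\!\int F'(y_s,x)N'(ds,dx)$ to $\overline M_t$. Then the assertions in probability of Theorem \ref{T:iff}(a),(b) remain true.
\end{proposition}

Our last two results apply the general theory to specific schemes.

\begin{theorem}[Renewal sampling]\label{T:ren}
Let $\chi,\chi_0,\chi_1,\dots$ be i.i.d., positive and $\CF_0$-measurable, and let $\tau_k=T\wedge\delta(\chi_0+\dots+\chi_{k-1})$.
\begin{enumerate}
\item[(a)] Let $\delta=\ell\eps$ with $\ell\in(0,\infty)$. Then $Z^\eps$ converges uniformly in probability if $\BE\chi^2<\infty$, and uniformly in $L^p$ if $x^{p+1}\BP(\chi>x)\to0$ as $x\to\infty$. Under \eqref{E:N}, each condition is also necessary for the corresponding convergence. The limit is $Z^A$ with $A_t=\ell\gamma t$, where $\gamma\triangleq\BE\chi^2/(2\BE\chi)$. If $\BE\chi^{2p}<\infty$, then $\nm{Z^\eps-Z^A}{p}\lesssim\sqrt\eps$, with a constant that also depends on $\ell$ and the law of $\chi$.
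\item[(b)] Let $\BP(\chi>x)\sim x^{-\alpha}$ with $1<\alpha<2$, and let $\eps=\delta^{2-2/\alpha}$. Then the finite-dimensional distributions of $Z^\eps$ converge to those of $Z^A$, where $A$ is a subordinator independent of $(W,N)$ with
\[
\BE e^{-\lambda A_t}=\exp\big\{-t\,\Gamma(1-\alpha/2)(\lambda/2)^{\alpha/2}/\BE\chi\big\},\qquad\lambda\ge0.
\]
\end{enumerate}
\end{theorem}

The constant $\gamma$ is the one found in \cite{IK}, where the bound of Theorem 2.2 contains a term of order $\delta^{1/4}$. In (b), the limit has jumps even when $F=0$, unless $h\equiv0$.

\begin{theorem}[Event-triggered sampling]\label{T:event}
Let $b(y_0)\ne0$ and $\delta\in(0,1]$. The recursion $\tau_{k+1}=T\wedge\inf\{t>\tau_k:|Y_t-Y_{\tau_k}|\ge\delta\}$ defines a sample-and-hold rule. With $\vartheta_t\triangleq\frac12\int_0^t|b(y_s)|^{-1}ds$,
\[
\nm{Y-y-\eps Z-\delta\,\CL\vartheta}{p}\lesssim\eps^2+\eps\sqrt\delta+\delta^2.
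\]
Hence, if $\delta/\eps\to\ell<\infty$, then $Z^\eps$ converges uniformly in $L^p$ to the solution of \eqref{E:limit} with $A=\ell\vartheta$.
\end{theorem}

\section{Limiting mean behavior}\label{S:LLN}

We split $Y-y=\eps D+u$, where $D\triangleq(Y-y^\pi)/\eps$ and $u\triangleq y^\pi-y$. We also put
\[
M_t\triangleq\int_0^t\sigma(Y_{s-})\,dW_s+\int_0^t\!\!\int_EF(Y_{s-},x)\widetilde N(ds,dx).
\]

\subsection{Proof of Theorem \ref{T:LLN}}
The two parts are controlled by the following propositions.

\begin{proposition}\label{P:stoch}
We have $D^*_t\lesssim M^*_t$ for all $t\le T$, and $\nm{Y}{2p}+\nm{M}{2p}\lesssim1$.
\end{proposition}

\begin{proposition}\label{P:det}
For all $t\le T$, we have $u^*_t\lesssim I_t$ and $(u-\CL I)^*_t\lesssim Q_t$. Under \eqref{E:N}, $\Delta\lesssim u^*$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:LLN}]
The propositions give, path by path,
\begin{equation}\label{E:two}
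(Y-y)^*\lesssim\Delta+\eps M^*,\qquad\text{and, under \eqref{E:N},}\qquad\Delta\lesssim(Y-y)^*+\eps M^*.
\end{equation}
It remains to take $L^q$ norms.
\end{proof}

\subsection{Proofs of Propositions \ref{P:stoch} and \ref{P:det}}
We begin with two deterministic lemmas.

\begin{lemma}\label{L:Taylor}
Let $w=(y_s,y_s)$ with $s\le T$. For all $z,z'\in\BR^{2n}$,
\[
|c(z)-c(z')-Dc(w)(z-z')|\lesssim(|z-w|+|z'-w|)\,|z-z'|.
\]
\end{lemma}
\begin{proof}
If $|z-w|+|z'-w|<r_0$, integrate $Dc-Dc(w)$ along the segment from $z'$ to $z$ and use Assumption \ref{A:der}. Otherwise, use that the left side is $\lesssim|z-z'|$ because $c$ is Lipschitz.
\end{proof}

\begin{lemma}\label{L:L}
For bounded measurable $A$ and $t\le T$, we have $|(\CL A)_t|\lesssim|A_t|+\int_0^t|A_s|\,ds$. Under \eqref{E:N}, also $A^*_t\lesssim(\CL A)^*_t$.
\end{lemma}
\begin{proof}
The first bound is Gronwall's inequality applied to \eqref{E:L}. Under \eqref{E:N}, $|h|$ is bounded below. Solving \eqref{E:L} for $h_tA_t$ then gives $|A_t|\lesssim(\CL A)^*_t+\int_0^t|A_s|\,ds$, and Gronwall's inequality applies again.
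\end{proof}

\begin{proof}[Proof of Proposition \ref{P:stoch}]
Since $c$ is Lipschitz, $D^*_t\lesssim\int_0^tD^*_s\,ds+M^*_t$. This proves the first claim.

By interpolation, the bound in Assumption \ref{A:mom} holds up to a constant for all $q\in[2,2p]$. For such $q$ and bounded predictable $H$, \eqref{E:Kunita} therefore yields
\begin{equation}\label{E:HM}
\nm{\int_0^\cdot H\,dM}{q}^q\lesssim\BE\int_0^T|H_s|^q(1+|Y_{s-}|)^q\,ds.
\end{equation}
Let $\theta_m$ be the first time that $|Y|>m$, and put $f(t)\triangleq\BE(Y^*_{t\wedge\theta_m})^{2p}$. By \eqref{E:HM} with $H=\ind_{[0,t\wedge\theta_m]}$ and the linear growth of $c$, the function $f$ is bounded and satisfies $f(t)\lesssim1+\int_0^tf(s)\,ds$, with a constant independent of $m$. Gronwall's inequality and $m\to\infty$ give $\nm{Y}{2p}\lesssim1$. The bound on $M$ follows from \eqref{E:HM}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:det}]
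Since $c$ and $y$ are Lipschitz, $|\dot u_s|\lesssim u^*_s+a_s$. Hence $u^*_t\lesssim I_t$, and $|\dot u_s|\lesssim I_t+a_s$ for $s\le t$. For such $s$, Lemma \ref{L:Taylor} with $z'=w$ gives
\[
\dot u_s=(B_s-G_s)u_s+G_s(y^\pi_{\pi(s)}-y_s)+O(I_t^2+a_s^2).
\]
Because $\dot y=b(y)$ is Lipschitz in time,
\[
y^\pi_{\pi(s)}-y_s=u_s-(u_s-u_{\pi(s)})-a_sb(y_s)+O(a_s^2).
\]
Furthermore,
\[
|u_s-u_{\pi(s)}|\lesssim a_sI_t+\int_{\pi(s)}^sa_r\,dr\le a_sI_t+a_s\,\mathcal Ma(s).
\]
It follows that $\dot u_s=B_su_s-h_sa_s+O\big(I_t^2+a_s^2+(\mathcal Ma(s))^2\big)$. By \eqref{E:age} and the maximal inequality, the error term has integral $O(Q_t)$ over $[0,t]$. The function $\CL I$ solves the same equation without the error term, so Gronwall's inequality gives $(u-\CL I)^*_t\lesssim Q_t$.

Now assume \eqref{E:N}. By Lemma \ref{L:L}, the last bound and \eqref{E:age}, there is a constant $C_0$ with
\[
I_t\le C_0\big(u^*+I_t^{3/2}\big)\qquad\text{for all }t\le T.
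\]
Since $I$ is continuous, we can choose $t$ with $I_t=\Delta\wedge(2C_0)^{-2}$. Then $I_t\le2C_0u^*$. As $\Delta\le T^2/2$, we also have $\Delta\lesssim I_t$.
\end{proof}

\section{Analysis of fluctuations}\label{S:CLT}

The leading interaction between noise and sampling is carried by
\[
J_t\triangleq\int_0^tG_s(M_s-M_{\pi(s)})\,ds.
\]
Proposition \ref{P:lin} reduces Theorem \ref{T:CLT} to estimates on $J$. These are supplied by Lemmas \ref{L:lag} and \ref{L:sched}, which are proved in Section \ref{S:lemmas}.

\subsection{Proof of Theorem \ref{T:CLT}}

\begin{proposition}\label{P:lin}
For every sampling rule, path by path,
\[
(D-Z)^*\lesssim(M-\overline M)^*+J^*+\eps(M^*)^2+\Delta M^*.
\]
\end{proposition}
\begin{proof}
Let $z=(Y_s,Y_{\pi(s)})$, $z'=(y^\pi_s,y^\pi_{\pi(s)})$ and $w=(y_s,y_s)$. Then $D_t=\int_0^tg_s\,ds+M_t$, where $g_s\triangleq\{c(z)-c(z')\}/\eps$. Propositions \ref{P:stoch} and \ref{P:det} give $|z-z'|\lesssim\eps M^*$ and $|z'-w|\lesssim\Delta+a_s$. So $|g_s|\lesssim M^*$, and by Lemma \ref{L:Taylor},
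\[
g_s=(B_s-G_s)D_s+G_sD_{\pi(s)}+O\big(M^*(\eps M^*+\Delta+a_s)\big).
\]
The bound on $g$ also shows that $D_{\pi(s)}=D_s-(M_s-M_{\pi(s)})+O(a_sM^*)$. Substituting and integrating, we obtain
\[
D_t=\int_0^tB_sD_s\,ds+M_t-J_t+O\big(\eps(M^*)^2+\Delta M^*\big).
\]
Subtract the equation for $Z$ and apply Gronwall's inequality.
\end{proof}

\begin{lemma}\label{L:lag}
Let $X$ be a c\`adl\`ag martingale in $\BR^n$ with $X_0=0$ and $X^*\in L^{2p}$. For every sampling rule,
\[
\Big\|\int_0^T|X_s-X_{\pi(s)}|\,ds\Big\|_p\lesssim\nm{X}{2p}\,\|\Delta\|_p^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{L:sched}
For every scheduled rule, $\nm{J}{p}\lesssim\Lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:CLT}]
By \eqref{E:Kunita}, Assumption \ref{A:lip} and Theorem \ref{T:LLN},
\[
\nm{M-\overline M}{p}\lesssim\nm{Y-y}{p}\lesssim\eps+\|\Delta\|_p.
\]
Propositions \ref{P:lin} and \ref{P:stoch} and H\"older's inequality now give
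\[
\nm{D-Z}{p}\lesssim\eps+\|\Delta\|_{2p}+\nm{J}{p}.
\]
Since $\Delta$ is bounded, $\|\Delta\|_{2p}\lesssim\|\Delta\|_p^{1/2}$. Lemma \ref{L:lag} with $X=M$ gives $\nm{J}{p}\lesssim\|\Delta\|_p^{1/2}$. This proves \eqref{E:main1}. Adding the bound $(u-\CL I)^*\lesssim Q$ proves \eqref{E:main2}.

For a scheduled rule we use Lemma \ref{L:sched} instead, together with $\|\Delta\|_{2p}\lesssim\Lambda$ and $\|Q\|_p\lesssim\Lambda^2$. Both follow from H\"older's inequality in time.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:per}]
The rule is scheduled and $\Lambda\lesssim\delta$. Also $I_t-\delta t/2=a_t(a_t-\delta)/2$, so $(\CL I-\delta U)^*\lesssim\delta^2$ by Lemma \ref{L:L}. The first two claims now follow from Theorem \ref{T:CLT}. For the last, divide \eqref{E:per} by $\eps$ and use $\delta/\eps\le\ell+1$.
\end{proof}

\subsection{Proof of Theorem \ref{T:iff}}

\begin{proof}[Proof of Theorem \ref{T:iff}]
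Let $\rho^\eps\triangleq(Z^\eps-Z-\CL A^\eps)^*$. By Proposition \ref{P:det} and \eqref{E:age},
\begin{equation}\label{E:rho}
\rho^\eps\lesssim(D-Z)^*+\sqrt\Delta\,A^\eps_T.
\end{equation}
Suppose that $A^\eps_T$ is bounded in probability. Then $\Delta=\eps A^\eps_T\to0$ in probability, and hence in $L^p$, since $\Delta$ is bounded. By \eqref{E:main1}, $\nm{D-Z}{p}\to0$. Thus $\rho^\eps\to0$ in probability. If moreover $(A^\eps_T)^p$ is uniformly integrable along every sequence $\eps\searrow0$, then the last term of \eqref{E:rho} tends to $0$ in $L^p$, and so does $\rho^\eps$.

(a) The first assertion has just been proved. Convergence of $A^\eps$ in either sense supplies the corresponding hypothesis of the preceding paragraph. It then suffices to note that $(\CL A^\eps-\CL A)^*\lesssim(A^\eps-A)^*$.

(b) By \eqref{E:two}, $A^\eps_T\lesssim(Z^\eps)^*+M^*$, and $M^*$ is bounded in $L^{2p}$. So $A^\eps_T$ inherits from $(Z^\eps)^*$ both boundedness in probability and uniform integrability of the $p$-th power. If $Z^\eps$ converges, it follows that $\rho^\eps\to0$ in the same sense. By Lemma \ref{L:L},
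\[
(A^\eps-A^{\eps'})^*\lesssim(\CL A^\eps-\CL A^{\eps'})^*\le(Z^\eps-Z^{\eps'})^*+\rho^\eps+\rho^{\eps'}.
\]
Hence $A^\eps$ is Cauchy, and therefore convergent, in that sense.

(c) The listed properties of $A$ pass to uniform limits. Conversely, let $A$ have them. Define a scheduled rule recursively by
\[
\tau_{k+1}=T\wedge\Big(\tau_k+\max\Big\{\eps^2,\sqrt{2\eps(A_{\tau_k}-A^\eps_{\tau_k})^+}\Big\}\Big),\qquad A^\eps_{\tau_k}=\frac1{2\eps}\sum_{j<k}\xi_j^2.
\]
Then $A^\eps_{\tau_{k+1}}\le\max\{A^\eps_{\tau_k}+\eps^3/2,\,A_{\tau_k}\}$, with equality if $\tau_{k+1}<T$. By induction, $A^\eps_{\tau_{k+1}}\le A_{\tau_k}+(k+1)\eps^3/2$. If $\tau_k<T$, then $k\le T/\eps^2$. With $\tau_{-1}\triangleq0$, we conclude that for such $k$
\[
A_{\tau_{k-1}}\le A^\eps_t\le A_t+(T+1)\eps,\qquad t\in[\tau_k,\tau_{k+1}].
\]
All gaps are at most $\eps^2+\sqrt{2\eps A_T}$, and the paths of $A$ are uniformly continuous. So $(A^\eps-A)^*\to0$ almost surely. If $A_T\in L^p$, dominated convergence gives convergence in $L^p$.
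\end{proof}

\subsection{Proofs of Propositions \ref{P:sharp} and \ref{P:large}}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
(i) Here $y\equiv1$, $h\equiv0$, $Z=W$ and $Y_t=\exp(\eps W_t-\eps^2t/2)$. Hence $\mathcal E^2\ge\BE(Y_T-1-\eps W_T)^2=e^{\eps^2T}-1-\eps^2T\ge\eps^4T^2/2$.

(ii) Here $y_t=h_t=e^t$ and $B\equiv1$. Let $\pi(t)=0$ for $t<r$ and $\pi(t)=t$ for $t\ge r$. Then $\Delta=r^2/2$, $Q=r^3/3$, and
\[
Y_r-y_r-(\CL I)_r=1+r-e^r+r^2e^r/2=r^3/3+O(r^4).
\]
For periodic sampling, $U_t=-te^t/2$. At $t=\delta/2$ we get $Y_t-y_t-\delta U_t=\delta^2/8+O(\delta^3)$.

(iii) Let $\eps=T/(2m)$ with $m$ a positive integer. Sample at the multiples of $\eps$, but omit the sample at $(2k+1)\eps$ whenever $W_{(2k+1)\eps}>W_{2k\eps}$. Then $a^*\le2\eps$. The mean of $W_s-W_{\pi(s)}$ is $0$ on $[2k\eps,(2k+1)\eps)$ and $\sqrt\eps\,\BE W_1^+$ on $[(2k+1)\eps,(2k+2)\eps)$. From $D_t=\int_0^tD_{\pi(s)}ds+W_t$ and $Z_t=\int_0^tZ_s\,ds+W_t$ we obtain
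\[
(1+T)(D-Z)^*\ge\int_0^T(Z_s-Z_{\pi(s)})\,ds\ge\int_0^T(W_s-W_{\pi(s)})\,ds-2\eps TZ^*.
\]
Thus $\BE(D-Z)^*\gtrsim\sqrt\eps$ for small $\eps$. Since $(u-\CL I)^*\lesssim Q\lesssim\eps^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:large}]
The solution is constructed successively between the finitely many atoms of $N'$. Include the new integral in $M$. The bound $D^*_t\lesssim M^*_t$, Propositions \ref{P:det} and \ref{P:lin}, and \eqref{E:two} and \eqref{E:rho} are path-wise statements, and their proofs are unchanged. The proof of Theorem \ref{T:iff} therefore applies once we show that $M^*$ is bounded in probability, and that $(D-Z)^*\to0$ in probability whenever $\Delta\to0$ in probability.

Let $\theta\triangleq\inf\{t:|Y_t-y^\pi_t|\ge1\}$. As $(y^\pi)^*\lesssim1$, the points $Y_{s-}$ with $s\le\theta\wedge T$ lie in a fixed compact set $\mathcal K$. Up to this time the martingale part of $M$ is bounded in $L^2$. The remaining part is at most the finite sum of $\sup_{v\in\mathcal K}|F'(v,x)|$ over the atoms $(s,x)$ of $N'$ with $s\le T$. Hence $M^*_{\theta\wedge T}$ is bounded in probability. On $\{\theta\le T\}$ we have $1\lesssim\eps M^*_\theta$, so $\BP(\theta\le T)\to0$. Thus $M^*$ is bounded in probability.

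Now let $\Delta\to0$ in probability. By \eqref{E:two}, $(Y-y)^*\to0$ in probability. Apply \eqref{E:Kunita} with $q=2$ up to $\theta\wedge T$ and use bounded convergence. Together with the continuity of $F'$, this gives $(M-\overline M)^*\to0$ in probability. Finally, by \eqref{E:age},
\[
J^*\lesssim(M-\overline M)^*+\int_0^T\sup_{(s-\sqrt{2\Delta})^+\le r\le s}|\overline M_s-\overline M_r|\,ds.
\]
The integral tends to $0$ in probability, because each path of $\overline M$ is bounded and continuous almost everywhere. Proposition \ref{P:lin} completes the proof.
\end{proof}

\section{Proofs of Lemmas \ref{L:lag} and \ref{L:sched}}\label{S:lemmas}

\begin{proof}[Proof of Lemma \ref{L:lag}]
By considering the coordinates of $X$ and their negatives, we may take $n=1$ and estimate only $(X_s-X_{\pi(s)})^+$. We may also assume that both norms on the right side are positive. For a constant $\mu>0$, define
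\[
L_t\triangleq\sup_{r\le t}(\mu r-X_r),\qquad R_t\triangleq X_t-\mu t+L_t=\sup_{r\le t}\{X_t-X_r-\mu(t-r)\}.
\]
Then $R_0=0$ and $0\le R\le2X^*$. Taking $r=\pi(s)$ in the supremum defining $R_s$ gives
\begin{equation}\label{E:dom}
\int_0^T(X_s-X_{\pi(s)})^+ds\le\mu\Delta+\int_0^TR_s\,ds.
\end{equation}

The process $L$ is adapted, c\`adl\`ag and nondecreasing. If $R_s>0$, then $L$ does not jump at $s$ and is constant on a right neighborhood of $s$. Hence $\int_{(0,T]}R_s\,dL_s=0$. Write $x_s$ and $l_s$ for the jumps of $X$ and $L$ at $s$. Since $R_{s-}=R_s-x_s-l_s$,
\[
\int_{(0,T]}R_{s-}\,dL_s=-\sum_{s\le T}(x_s+l_s)l_s.
\]
Also $[R]_T=[X]_T+\sum_{s\le T}(2x_sl_s+l_s^2)$. Inserting both identities into $R_T^2=2\int_0^TR_{s-}\,dR_s+[R]_T$, we find
\[
R_T^2=2\int_0^TR_{s-}\,dX_s-2\mu\int_0^TR_s\,ds+[X]_T-\sum_{s\le T}l_s^2.
\]
Consequently $2\mu\int_0^TR_s\,ds\le[X]_T+2\int_0^TR_{s-}\,dX_s$. By {\sc bdg}, the bound $R\le2X^*$ and H\"older's inequality,
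\[
\mu\Big\|\int_0^TR_s\,ds\Big\|_p\lesssim\|[X]_T\|_p+\big\|X^*[X]_T^{1/2}\big\|_p\lesssim\nm{X}{2p}^2,
\]
with a constant independent of $\mu$. The $L^p$ norm of the right side of \eqref{E:dom} is therefore $\lesssim\mu\|\Delta\|_p+\mu^{-1}\nm{X}{2p}^2$. Choose $\mu=\nm{X}{2p}\|\Delta\|_p^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:sched}]
Put
\[
H_r\triangleq\sum_k\ind_{(\tau_k,\tau_{k+1}]}(r)\int_r^{\tau_{k+1}}G_s\,ds,\qquad H^k_r\triangleq\xi_k\ind_{(\tau_k,\tau_{k+1}]}(r),\qquad\bar\xi\triangleq\sum_kH^k.
\]
These processes are predictable because the rule is scheduled, and $|H|\lesssim\bar\xi$. Integrate by parts on each sampling interval. The boundary terms vanish on the completed intervals, so for $t\in[\tau_k,\tau_{k+1}]$,
\[
J_t=\int_0^tH_r\,dM_r-\Big(\int_t^{\tau_{k+1}}G_s\,ds\Big)(M_t-M_{\tau_k}).
\]
The last term is $O(|\int_0^tH^k\,dM|)$. We bound the maximum over $k$ of the $p$-th powers by their sum and apply \eqref{E:HM}:
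\[
\nm{J}{p}^p\lesssim\nm{\int_0^\cdot H\,dM}{p}^p+\sum_k\nm{\int_0^\cdot H^k\,dM}{p}^p\lesssim\BE\Big[(1+Y^*)^p\int_0^T\bar\xi_r^{\,p}\,dr\Big].
\]
By the Cauchy--Schwarz inequality and Proposition \ref{P:stoch}, this is $\lesssim(\BE\int_0^T\bar\xi_r^{\,2p}dr)^{1/2}$. Finally, $\int_0^T\bar\xi_r^{\,2p}dr=\sum_k\xi_k^{2p+1}=(2p+1)\int_0^Ta_r^{2p}dr$.
\end{proof}

\section{Analysis of fluctuations: renewal and event-triggered sampling}\label{S:ex}

\subsection{Proof of Theorem \ref{T:ren}}
In this subsection constants may depend on $\ell$ and on the law of $\chi$. Let $S_k\triangleq\sum_{j<k}\chi_j$ and $\mathsf n(t)\triangleq\max\{k:\delta S_k\le t\}$. By the strong law of large numbers, $\delta\mathsf n(t)\to t/\BE\chi$ almost surely, where the limit is $0$ if $\BE\chi=\infty$. Moreover,
\begin{equation}\label{E:sand}
\frac{\delta^2}2\sum_{k<\mathsf n(t)}\chi_k^2\le I_t\le\frac{\delta^2}2\sum_{k\le\mathsf n(t)}\chi_k^2.
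\end{equation}

\begin{proof}[Proof of part (a)]
\emph{Convergence in probability.} If $\BE\chi^2<\infty$, then \eqref{E:sand} and the strong law give $I_t/\delta\to\gamma t$ almost surely. The convergence is uniform, because $I$ is monotone and the limit is continuous. If $\BE\chi<\infty=\BE\chi^2$, the same argument gives $\Delta/\delta\to\infty$. This also holds if $\BE\chi=\infty$, since $2\Delta=\sum_k\xi_k^2\ge T^2/(\mathsf n(T)+1)$. Theorem \ref{T:iff} gives sufficiency and, under \eqref{E:N}, necessity.

\emph{Sufficiency in $L^p$.} The tail condition implies $\BE\chi^2<\infty$. By Theorem \ref{T:iff}(a), it is enough to show that $(\Delta/\delta)^p$ is uniformly integrable along sequences $\delta\searrow0$. Let $m\triangleq\lceil2T/(\delta\BE\chi)\rceil$ and $\Omega_\delta\triangleq\{\delta S_m>T\}$. As $\chi$ is positive, Chernoff's bound gives $\BP(\Omega_\delta^c)\le e^{-\kappa/\delta}$ for some $\kappa>0$. Since $\Delta\le T^2/2$, the event $\Omega_\delta^c$ is negligible.

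On $\Omega_\delta$ we have $\Delta/\delta\le\delta\sum_{k<m}\zeta_k^2$, where $\zeta_k\triangleq\chi_k\wedge(T/\delta)$. The mean of this bound stays bounded. For $q\in\{2,p\}$ we have $\BP(\chi>x)=o(x^{-q-1})$, and so
\[
\BE\zeta_0^{2q}=2q\int_0^{T/\delta}x^{2q-1}\BP(\chi>x)\,dx=o(\delta^{1-q}).
\]
By \eqref{E:Ros},
\[
\BE\Big|\delta\sum_{k<m}(\zeta_k^2-\BE\zeta_k^2)\Big|^p\lesssim(\delta\,\BE\zeta_0^4)^{p/2}+\delta^{p-1}\BE\zeta_0^{2p}\to0.
\]
This proves the uniform integrability.

\emph{Necessity in $L^p$.} Assume \eqref{E:N} and that $Z^\eps$ converges uniformly in $L^p$. Then $\BE\chi^2<\infty$, and $\Delta/\delta$ converges in $L^p$ by Theorem \ref{T:iff}(b). Uniform integrability gives $\BP(\Delta\ge T^2/8)=o(\delta^p)$. The events $\{\delta S_k\le T/2<\delta\chi_k\}$ are disjoint, and each of them forces $\Delta\ge T^2/8$. By Markov's inequality, $\BP(\delta S_k\le T/2)\ge1/2$ for $k\le T/(4\delta\BE\chi)$. Summing over these $k$,
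\[
\delta^{-1}\BP\big(\chi>T/(2\delta)\big)\lesssim\BP(\Delta\ge T^2/8)=o(\delta^p).
\]
This is the tail condition.

\emph{The rate.} Let $\BE\chi^{2p}<\infty$ and $\Theta\triangleq\sup_{t\le T}|I_t-\delta\gamma t|$, which is bounded. On $\Omega_\delta$,
\[
\Theta\lesssim\delta^2\max_{j\le m}\Big|\sum_{k<j}(\chi_k^2/2-\gamma\chi_k)\Big|+\delta^2\max_{k<m}(1+\chi_k^2).
\]
The summands are centered, so \eqref{E:Ros} gives $\|\Theta\|_p\lesssim\delta^2(m^{1/2}+m^{1/p})+e^{-\kappa/(p\delta)}\lesssim\delta^{3/2}$. Hence $\|\Delta\|_p\lesssim\delta$. Also $Q\lesssim\Delta^{3/2}\lesssim\delta^{3/2}+\Theta$. Now \eqref{E:main2} and Lemma \ref{L:L} give $\nm{Z^\eps-Z^A}{p}\lesssim\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of part (b)]
We have $\BP(\chi^2>x)\sim x^{-\alpha/2}$. By Karamata's theorem \cite[Section XIII.5]{Fe}, $1-\BE e^{-\lambda\chi^2}\sim\Gamma(1-\alpha/2)\lambda^{\alpha/2}$ as $\lambda\searrow0$. Define
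\[
\Sigma^\delta_t\triangleq\frac12\delta^{2/\alpha}\sum_{k<t/(\delta\BE\chi)}\chi_k^2,\qquad t\ge0.
\]
This process has independent increments, whose Laplace transforms converge to those of the increments of $A$. For $0<\eta<t$, \eqref{E:sand} shows that $\Sigma^\delta_{t-\eta}\le A^\eps_t\le\Sigma^\delta_{t+\eta}$ with probability tending to one. The difference of these two bounds converges in law to $A_{2\eta}$, which tends to $0$ in probability as $\eta\searrow0$. Hence $A^\eps_t-\Sigma^\delta_t\to0$ in probability, and the finite-dimensional distributions of $A^\eps$ converge to those of $A$.

Fix times $t_1,\dots,t_r$ and a finite partition of $[0,T]$ of mesh at most $\eta$ that contains them. For a nondecreasing $f$ with $f_0=0$, let $\hat f_t$ be the value of $f$ at the last partition point not exceeding $t$. Lemma \ref{L:L} gives $|(\CL f-\CL\hat f)_{t_i}|\lesssim\eta f_T$, and $(\CL\hat f)_{t_i}$ is a linear function of finitely many values of $f$. Since $A^\eps_T$ is bounded in probability, letting $\eps\searrow0$ and then $\eta\searrow0$ shows that $((\CL A^\eps)_{t_i})_i$ converges in law to $((\CL A)_{t_i})_i$. The process $A^\eps$ is $\CF_0$-measurable and hence independent of $Z$. Theorem \ref{T:iff}(a) completes the proof.
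\end{proof}

\subsection{Proof of Theorem \ref{T:event}}

\begin{proof}
Construct $Y$ and the stopping times $\tau_k$ one interval at a time, and set $\pi(t)=t$ for $t\ge\lim_k\tau_k$. This is a sampling rule. The associated solution of \eqref{E:sde} is c\`adl\`ag on $[0,T]$ and, by uniqueness, agrees with the construction. A c\`adl\`ag path has only finitely many successive increments of size at least $\delta$. So $\tau_k=T$ for large $k$.

By uniqueness for $\dot y=b(y)$, we have $\beta\triangleq\min_{t\le T}|b(y_t)|>0$. Put $\beta_k\triangleq|b(y_{\tau_k})|$ and $\eta\triangleq\delta+\eps M^*$. For the indices $k$ with $\tau_k<T$, put
\[
\omega_k\triangleq|M_{\tau_{k+1}}-M_{\tau_k}|+|M_{\tau_{k+1}}-M_{\tau_{k+1}-}|,\qquad S\triangleq\Big(\sum_k\omega_k^2\Big)^{1/2}.
\]
Then $\omega_k\le4M^*$. Applying {\sc bdg} to $M$ and to the discrete martingale $(M_{\tau_k})_k$ gives $\|S\|_{2p}\lesssim1$.

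Since $|Y_s-Y_{\pi(s)}|\le\delta$, Gronwall's inequality gives $(Y-y)^*\lesssim\eta$. Hence, for some constant $C_1$, we have $|c(Y_s,Y_{\tau_k})-b(y_{\tau_k})|\le C_1\eta$ on $[\tau_k,\tau_{k+1})$. So both $|Y_{\tau_{k+1}-}-Y_{\tau_k}|$ and $|Y_{\tau_{k+1}}-Y_{\tau_k}|$ differ from $\beta_k\xi_k$ by at most $C_1\eta\xi_k+\eps\omega_k$. The first is at most $\delta$, and the second is at least $\delta$ if $\tau_{k+1}<T$. Therefore
\begin{align}
\beta_k\xi_k-\delta&\le C_1\eta\xi_k+\eps\omega_k&&\text{if }\tau_k<T,\label{E:gap1}\\
|\beta_k\xi_k-\delta|&\le C_1\eta\xi_k+\eps\omega_k&&\text{if }\tau_{k+1}<T.\label{E:gap2}
\end{align}

If $C_1\eta\le\beta/2$, then \eqref{E:gap1} gives $\xi_k\lesssim\delta+\eps\omega_k\lesssim\eta$. In this case $2\Delta=\sum_k\xi_k^2\lesssim\delta+\eps\sqrt\Delta\,S$, so that $\Delta\lesssim\delta+\eps^2S^2$. If $C_1\eta>\beta/2$, then $\xi_k\lesssim\eta$ and $\Delta\lesssim\eta^2$ hold trivially. In both cases $\max_k\xi_k\lesssim\eta$ and $Q\lesssim\eta^2$. We conclude that
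\begin{equation}\label{E:evmom}
\|\Delta\|_p\lesssim\delta+\eps^2,\qquad\|Q\|_p\lesssim\|\eta^2\|_p\lesssim\delta^2+\eps^2.
\end{equation}

Let $t\in[\tau_j,\tau_{j+1})$. Multiply \eqref{E:gap2} by $\xi_k/\beta_k$ and sum over $k<j$. Using also that $s\mapsto|b(y_s)|^{-1}$ is Lipschitz, we get
\[
2I_t=\sum_{k<j}\xi_k^2+O(\eta^2)=\delta\sum_{k<j}\frac{\xi_k}{\beta_k}+O(\eta^2+\eps\sqrt\Delta\,S)=2\delta\vartheta_t+O(\eta^2+\eps\sqrt\Delta\,S).
\]
By H\"older's inequality and \eqref{E:evmom}, $\nm{I-\delta\vartheta}{p}\lesssim\eps^2+\eps\sqrt\delta+\delta^2$. The theorem follows from this bound, Lemma \ref{L:L}, \eqref{E:main2} and \eqref{E:evmom}.
\end{proof}

\section{Conclusions and future research directions}\label{S:end}

On a bounded interval and under Assumptions \ref{A:lip}--\ref{A:der}, a sampling rule affects the first-order behavior of \eqref{E:sde} only through its integrated age. Under \eqref{E:N}, this scalar process also decides whether the fluctuations converge. Correlation between sampling and noise appears in the remainder: for ages of order $\eps$ it can raise the error from $\eps^2$ to $\eps^{3/2}$, but no further.

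Three questions are left open. When $h$ has zeros and $\Delta\to0$, the bound \eqref{E:main1} still reduces the convergence of $Z^\eps$ to that of $(y^\pi-y)/\eps$, but we have no necessary and sufficient condition in terms of the age. We have not determined whether the term $\eps\sqrt\delta$ in Theorem \ref{T:event} is needed for that particular trigger. Finally, it would be useful to have a version of Theorem \ref{T:iff} on an infinite horizon, under stability conditions such as those of \cite{DS}.

\end{document}
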